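# Exact Exchangeability after Arbitrary Covariate-based Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal multiple testing within a data-driven subgroup relies on calibration data that are exchangeable with the selected test units. Known constructions either require a stable selection rule or treat one test unit at a time. We show that stability is unnecessary. Let any algorithm inspect the covariates of $n$ labeled and $m$ test units and select $k$ test units on average. We divide nearly all selected units into batches, and pick for each batch a calibration set with which it is *exactly and jointly* exchangeable. For $n\le m$, the worst-case number of batches has order $\Lambda\asymp(m/n)\log(em/k)$, with matching upper and lower bounds. This gives finite-sample false discovery rate (FDR) control after every such rule, including any clustering of the test data. The power approaches that of an oracle who sees the test responses whenever $k/\Lambda\to\infty$. No procedure has this guarantee when $k\asymp\Lambda$, or for all rules that read the calibration responses.

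## 1 Introduction

Predictive models are often used to screen a subgroup that was itself found in the data. A hospital may cluster its incoming patients and look for high-risk cases in one cluster. A laboratory may shortlist compounds by combinatorial optimization and then ask which are active. In both cases the relevant error rate is the one within the subgroup.

Let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d., where $N=n+m$. Responses are observed for the labeled units $\mathcal C=[n]$ and hidden for the test units $\mathcal U=\{n+1,\dots,N\}$. Given a target region $\mathcal A$, call unit $i$ *null* if $Y_i\notin\mathcal A$. A fixed model supplies scores $V_i=V(X_i)$, with small scores counting against the null. A selection rule produces $\hat{\mathcal S}_u\subseteq\mathcal U$, and we seek a large rejection set $\hat{\mathcal R}\subseteq\hat{\mathcal S}_u$ with

$$
\mathrm{FDR}=\mathbb E[\mathrm{FDP}(\hat{\mathcal R})]\le\alpha,\qquad 
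\mathrm{FDP}(R)=\frac{|\{j\in R:Y_j\notin\mathcal A\}|}{1\vee|R|}.
$$

Wang, Huo, Peng and Zou [1] formulated this problem. They pick labeled units that are exchangeable with the selected ones, and use stability of the rule to do so. They leave open the case of unstable rules, naming clustering of the test data as an example. For such a rule, moving a single unit into the test set can change the whole selection, so it is unclear whether suitable calibration sets exist.

We show that they always exist, provided that the selected units are treated in batches. A *covariate-based rule* is any measurable map

$$
\hat{\mathcal S}_u=\mathbf S(X_1,\dots,X_N;\zeta)\subseteq\mathcal U,
$$

where $\zeta$ is an independent random seed. We assume only that the rule can be run again on reordered covariates. Throughout, put

$$
k=\mathbb E|\hat{\mathcal S}_u|>0,\qquad \Lambda=\frac Nn\log\frac{eN}{k}.
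$$

### 1.1 Our contributions

- **Exact exchangeability.** For every covariate-based rule, $O(\Lambda/\delta)$ exactly exchangeable batches cover all but $\delta k+O(N/n)$ selected units in expectation. If $n\asymp m$ and a fixed fraction is selected, the number of batches does not grow with the sample size.
- **FDR control with oracle power.** Testing within batches and merging the results controls the FDR in finite samples. The loss relative to a label-informed oracle is $o(k)$ whenever $k/\Lambda\to\infty$. When $n\asymp k\asymp m$, this is achieved with $N$ runs of the rule and polynomial additional time.
- **Lower bounds.** Order $\Lambda$ batches can be necessary, and the condition $k/\Lambda\to\infty$ cannot be dropped. A black-box method needs a number of runs exponential in the batch size. Oracle power can be impossible if the rule reads the calibration responses.

### 1.2 Connections to existing works

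**Conformal multiple testing.** Bates et al. [2] and Jin and Candès [3] established FDR control for conformal p-values. Song et al. [4] give FDP bounds that hold simultaneously over thresholds. Within a batch we use the threshold and martingale argument of Barber and Candès [5]. Our merging step is related to the averaging of e-values [6].

**Selective inference.** A common calibration set is available for structured rules, such as top-$K$ selection or rules symmetric in the pooled data [1, 7, 8]. The closest general result is due to Jin and Ren [9]. For any rule symmetric in the labeled data, they construct a reference set exchangeable with *one* selected unit. Sale and Ramdas [10] study the one-unit problem online, and Liu et al. [11] rerun a black-box rule to obtain asymptotic inference for parameters.

FDR control alone can already be obtained for general rules from corrections for dependence [12] or self-consistency [13]; see Appendix D of [1]. These do not give joint exchangeability or oracle power for every rule.

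**Shattering and conditional randomization.** Our main tool is a probabilistic counterpart of the shifting proof of the Sauer–Shelah lemma [14, 15]. Its coordinatewise conditioning also recalls sequential knockoff sampling [16]. Choosing units after seeing their assignment, and then conditioning on that choice, is familiar from randomization tests under interference [17]. The new ingredient is an entropy bound showing that an exactly randomized subsample can retain almost all of a random batch of selected units.

## 2 Methodology

### 2.1 Recap: picking a calibration set

The following property allows conformal methods to be applied after selection.

**Definition 2.1 (Exchangeable pair).** Random sets $Q\subseteq\hat{\mathcal S}_u$ and $W\subseteq\mathcal C$ form an *exchangeable pair* if, given $|Q|$ and the unordered data $[Z_i:i\in Q\cup W]$, the data in $Q$ are a uniform sample without replacement from that collection.

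One can then use $W$ as the calibration set and $Q$ as the test set. Valid individual p-values are not enough, even for a simple rule.

**Example 2.2 (Mean selection).** Let $n=m$, let all units be null, and take $V(X)=X$. Draw $X$ uniformly from $[-2m,-m]$ with probability $1/m$, and uniformly from $[0,1]$ otherwise. Select the test units below the test mean.

With probability tending to $1/e$, exactly one test unit is negative, and it alone is selected. The leave-one-out p-value in equation (4) of [1] compares it with about $n/2$ labeled units, of which $O_P(1)$ have smaller scores. This p-value tends to zero, so the Benjamini–Hochberg procedure on the selected set has FDR at least $1/e-o(1)$. The mean rule satisfies the weak stability identity of [1] for the unit left out, but not for the other test units.

### 2.2 A sweep that produces fair coins

Let $(S,C)$ be a random pair of disjoint subsets of $[t]$ with a known law, and fix $\theta\in(0,1]$. Independently, each member of $S$ becomes a *candidate* with probability $\theta/2$, a *decoy* with probability $\theta/2$, and neither otherwise. Set $\omega_i=+$ for candidates and decoys, $\omega_i=-$ for members of $C$, and $\omega_i=0$ for all other units.

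The *sweep* visits $i=1,\dots,t$ and sets a bit $\kappa_i$ indicating whether $i$ is kept. At step $i$, define

$$
\chi_i=(\kappa_1,\dots,\kappa_{i-1},\omega_{i+1},\dots,\omega_t),
$$

$$
a_i=\mathbb P(\omega_i=+\mid\chi_i),\qquad b_i=\mathbb P(\omega_i=-\mid\chi_i),\qquad c_i=a_i\wedge b_i .
$$

These probabilities are determined recursively by the law of $(S,C)$ and the earlier steps. Using fresh randomness:

- keep a candidate with probability $c_i/a_i$;
- keep a member of $C$ with probability $c_i/(2b_i)$;
- discard any other unit.

The context $\chi_i$ records which earlier units were kept but forgets their signs. Later decisions therefore cannot bias those signs.

### 2.3 Picking and testing

To supply a known law, we hide the observed split among random ones, as in a Monte Carlo permutation test [18].

**Algorithm 1: Exchangeable batches**

*Input:* integers $2\le J\le N$ and $L\ge2$. Put $B=2^{\lceil N/J\rceil}$ and $G=JL$.

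1. **(Resampling)** Give the units new names by a uniform permutation of $[N]$. Let $(S_1,C_1)$ be the names of the selected and labeled units. For $b=2,\dots,B$, reorder the units uniformly, treat the first $n$ as labeled, and run $\mathbf S$ with a fresh seed. Record the resulting names $(S_b,C_b)$. Let $\hat P$ be the empirical law of the $B$ pairs.
2. **(Batching)** Cut the names into $J$ consecutive blocks whose sizes differ by at most one. Give each unit an independent uniform color in $\mathbb Z/L\mathbb Z$. For $g=(I,l)$, the candidate set $S^g$ consists of the selected units in block $I$ with color $l$. The decoys are the selected units in $I$ with color $l+1$.
3. **(Picking)** For each $g=(I,l)$, run the sweep on $I$ with $\theta=2/L$, using the law of $(S\cap I,C\cap I)$ under $\hat P$.

*Output:* the kept candidates $Q_g$ and the kept labeled units $W_g$.

The sets $Q_g$ are disjoint, while the sets $W_g$ may overlap. Algorithm 1 uses no responses.

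**Algorithm 2: Testing with exchangeable batches**

1. **(Threshold)** For each $g$, let $\hat\tau_g$ be the largest score $\tau$ in $Q_g\cup W_g$ such that
$$
1+|\{i\in W_g:Y_i\notin\mathcal A,\ V_i\le\tau\}|\le\alpha\,|\{j\in Q_g:V_j\le\tau\}|. \tag{1}
$$
Put $\hat\tau_g=-\infty$ if there is none. Let $R_g=\{j\in Q_g:V_j\le\hat\tau_g\}$ and $r_g=|R_g|$.
2. **(Merging)** Let $f(s)=\sum_g(r_g\wedge s)$, and choose $s\in[m]$ maximizing $f(s)^2/s$. Draw a uniform subset of size $r_g\wedge s$ from each $R_g$.

*Output:* $\hat{\mathcal R}$ is the union of these subsets with probability $f(s)/(Gs)$, and is empty otherwise.

## 3 Theoretical guarantee

Write $z$ for the complete data, including all responses, listed by the new names. Put $T_g=Q_g\cup W_g$.

**Theorem 3.1.** *For every data distribution and every covariate-based rule, Algorithm 1 has the following properties.*

*(i) For each $g$, given $z$ and $T_g$, the indicators $\mathbb 1\{i\in Q_g\}$, $i\in T_g$, are independent fair coins. In particular, $(Q_g,W_g)$ is an exchangeable pair.*

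*(ii) The number of omitted units satisfies*
$$
\mathbb E\Big|\hat{\mathcal S}_u\setminus\bigcup_gQ_g\Big|\le\mathcal L:=\frac{131\,\Lambda k}{L}+\frac{44\,JN}{n}.
$$

Taking $J=2$ and $L=\lceil131\Lambda/\delta\rceil$, for $\delta\in(0,1)$, omits at most $\delta k+88N/n$ units on average. The bound depends on the rule only through the number of units it selects.

We outline the proof. At each step, a kept unit is equally likely to have either sign, and the sign is then forgotten. This gives (i).

For (ii), a candidate can be lost only when $b_i<a_i$. Without the earlier decisions we would have $a_i\le\theta$, so a loss would require the context to nearly rule out that $i$ is labeled. Each such step uses up relative entropy of order $n/N$, and the plus signs supply only about $\theta k\log(eN/k)$ in total. The difficulty is that earlier decisions depend on $\omega_i$ and leak information about it. We handle this with two entropy potentials: one controls the leakage and the other counts the exceptional steps.

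### 3.1 FDR control and power

Our benchmark knows the test responses and chooses the best score threshold within the selected set. At level $\gamma$, its number of rejections is

$$
r^*(\gamma)=\max\big\{|R|:\ R=\{j\in\hat{\mathcal S}_u:V_j\le\tau\}\text{ for some }\tau,\ \mathrm{FDP}(R)\le\gamma\big\}.
$$

**Theorem 3.2.** *For every covariate-based rule and all $J,L$, Algorithm 2 has $\mathrm{FDR}\le\alpha$. Put $\mathcal E=\mathcal L+7\sqrt{kG}+3G$. For every $0<\varepsilon\le\alpha<1$,*
$$
\mathbb E|\hat{\mathcal R}|\ge\mathbb E\,r^*(\alpha-\varepsilon)-4\mathcal E/\varepsilon .
$$
*Moreover, the expected number of false rejections is at most $\alpha\mathbb E|\hat{\mathcal R}|+\mathcal E$.*

### 3.2 Statistical and computational cost

**Corollary 3.3.**

*(i) If $k\ge\Lambda$, then $J=2$ and $L=\lceil2(\Lambda^2k)^{1/3}\rceil$ give $\mathcal E=O\big(k(\Lambda/k)^{1/3}\big)$, with an absolute constant.*

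*(ii) Suppose $n,k\ge c_0N$. For any integer $2\le t\le N/2$, the choices $J=\lceil N/t\rceil$ and $L=\lceil2t^{1/3}\rceil$ give $\mathcal E=O_{c_0}(kt^{-1/3})$. They require at most $2^t$ runs of the rule and $O(N4^t)$ further arithmetic operations.*

By (i), if $k/\Lambda\to\infty$, the shortfall from the oracle at level $\alpha-o(1)$ is $o(k)$, uniformly over rules and distributions. When $n\asymp m$, the condition is simply $k\gg\log m$. Knowledge of $k$ is used only for tuning, and its order of magnitude suffices.

By (ii), a fixed accuracy requires a number of runs independent of the sample size. Taking $t=\lfloor\log_2N\rfloor$ gives a vanishing relative shortfall in polynomial time.

## 4 Lower bounds

We first show that batching is unavoidable. Let $X$ be uniform on $[0,1]$, divided into $M\ge2$ equal cells. The *empty-cell rule* selects the test units whose cells contain no labeled unit.

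**Theorem 4.1.** *For the empty-cell rule, $k=m(1-1/M)^n$, and every exchangeable pair satisfies*
$$
\mathbb E\big[|Q|\,\mathbb 1\{W\ne\emptyset\}\big]\le\frac{2nk}{m\log(m/k)}.
$$
*If $n\le m$ and $k\le m/2$, covering $k/2$ units in expectation by pairs with nonempty calibration sets therefore requires at least $\Lambda/28$ pairs.*

This holds even for methods that know the distribution and all responses. It matches Theorem 3.1 when $k\gg\Lambda$, for example throughout $2n/\log n\le M\le n$. Empty calibration sets do not affect the comparison, since Theorem 3.1(i) gives $\mathbb E[|Q_g|\mathbb 1\{W_g=\emptyset\}]=\mathbb E[|T_g|2^{-|T_g|}]\le1/2$.

Large batches also require many runs of a black-box rule.

**Proposition 4.2.** *Fix data $z$ with distinct covariates, presented in uniformly random order. Suppose a method accesses the rule through at most $B$ evaluations, including the observed one, and returns $(Q,W)$ with the property in Theorem 3.1(i) for every deterministic rule. Then $|Q\cup W|\le\log_2(B+1)$ almost surely.*

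Finally, both conditions behind our power guarantee are needed.

**Proposition 4.3.** *Let $\alpha<1/8$ and $n\le m$, with $n$ sufficiently large. In each case below there are a rule and a family of distributions such that every procedure with $\mathrm{FDR}\le\alpha$ on the family satisfies*
$$
\mathbb E|\hat{\mathcal R}|\le\mathbb E\,r^*(0)-(1/4-2\alpha)k
$$
*for some member of the family:*

*(a) the rule is covariate-based and $k\asymp\Lambda$;*

*(b) the rule reads the calibration responses and $k\asymp m$.*

## 5 Limitations and discussions

Exchangeability holds within each batch, not jointly across batches. The procedure is randomized, its constants are large, and we have not evaluated it numerically. When a rule is known to be strongly stable, the method of [1] is much cheaper.

We do not know the optimal dependence of the number of batches on $\delta$, or whether the exponent $1/3$ in Corollary 3.3 can be improved for this approach. The rule in Theorem 4.1 uses labeled covariates, so rules that use only test covariates might need fewer batches. A rule may use responses from a separate training sample, since we can condition on that sample. Surplus labeled units can be set aside in the same way when $n>m$.

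## A Technical proofs

### A.1 Notation

We write $D(\cdot\|\cdot)$ for relative entropy and $d(x\|y)$ for the relative entropy between Bernoulli laws with means $x$ and $y$. The law $\mathrm{Ber}_v$ includes each element of the ground set independently with probability $v$. Logarithms are natural.

### A.2 Auxiliary lemmas

Both lemmas concern the sweep of Section 2.2 and hold for any law of $(S,C)$.

**Lemma A.1.** *Given the set of kept units, their signs are independent and uniform on $\{+,-\}$.*

**Lemma A.2.** *Let $v\in(0,1)$, $\rho\in(0,1]$ and $\theta\le v/(24e)$. The expected number of discarded candidates is at most*
$$
\frac{4e\theta}{v}\Big\{D(\mathrm{law}(C)\|\mathrm{Ber}_v)+\theta\,\mathbb E|S|\log(1/\rho)+2\theta\rho t\Big\}.
$$

### A.3 Proof of Theorem 3.1

*Proof.* By exchangeability, the naming permutation is independent of $z$. Given $z$, the pairs $(S_b,C_b)$, $b\in[B]$, are therefore i.i.d. Hence, given $(z,\hat P)$, the observed pair $(S_1,C_1)$ has law $\hat P$. The colors generate candidates and decoys as in Section 2.2. Both lemmas thus apply conditionally on $(z,\hat P)$, and Lemma A.1 proves (i).

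For (ii), put $v=n/N$ and $\rho=k/N$. If $L<48e/v$, then $131\Lambda k/L\ge k$ and the claim is trivial. Otherwise $\theta=2/L\le v/(24e)$.

Fix a block $I$. Let $p$ be the law of $C_1\cap I$, and let $\hat p$ be the empirical law of the sets $C_b\cap I$. Since $\mathbb E\hat p=p$,
$$
\mathbb E D(\hat p\|\mathrm{Ber}_v)=\mathbb E D(\hat p\|p)+D(p\|\mathrm{Ber}_v).
$$
Bounding relative entropy by the $\chi^2$ divergence shows that the first term is at most $2^{|I|}/B\le1$.

For the second term, let $H_s$ count the labeled units among the first $s$ names in $I$. It is hypergeometric, with mean $sv$ and variance $sv(1-v)(N-s)/(N-1)$. The chain rule and $d(x\|v)\le(x-v)^2/\{v(1-v)\}$ give
$$
D(p\|\mathrm{Ber}_v)=\sum_{s=0}^{|I|-1}\mathbb E\,d\Big(\frac{n-H_s}{N-s}\Big\|v\Big)\le\sum_{s=0}^{|I|-1}\frac{s}{(N-s)(N-1)}\le1,
$$
because $s\le N/2$ in the sum.

Now sum Lemma A.2 over colors and blocks, and take expectations. The candidate sets partition $\hat{\mathcal S}_u$, and $\mathbb E\sum_I\mathbb E_{\hat P}|S\cap I|=k$. The expected number of omitted units is thus at most
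$$
\frac{8e}{v}\Big\{2J+\frac{2k}{L}\Big(\log\frac Nk+2\Big)\Big\}\le\frac{16eJN}{n}+\frac{32e\Lambda k}{L}\le\mathcal L.\qquad\square
$$

### A.4 Proof of Lemma A.1

*Proof.* Let $\sigma_i=(\kappa_1,\dots,\kappa_i,\omega_{i+1},\dots,\omega_t)$ be the state after step $i$. Thus $\sigma_{i-1}$ consists of $(\chi_i,\omega_i)$, and $\sigma_i$ consists of $(\chi_i,\kappa_i)$. We show by induction that, given $\sigma_i$, the signs of the units kept so far are uniformly distributed. The case $i=0$ is empty.

When $\omega_i=+$, whether $i$ is a candidate is a fair coin that no earlier step has used. Given $\omega$ and all earlier decisions, $i$ is therefore kept with probability $c_i/(2a_i)$, $c_i/(2b_i)$ or $0$, according as $\omega_i$ is $+$, $-$ or $0$. This depends only on $\sigma_{i-1}$. By the induction hypothesis, the earlier kept signs remain uniform given $(\chi_i,\omega_i,\kappa_i)$. Also,
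$$
\mathbb P(\kappa_i=1,\omega_i=+\mid\chi_i)=\mathbb P(\kappa_i=1,\omega_i=-\mid\chi_i)=c_i/2. \tag{2}
$$
So given $\chi_i$ and $\kappa_i=1$, the new sign is fair and independent of the earlier kept signs. This completes the induction, and $\sigma_t$ is the indicator of the kept set. $\square$

### A.5 Proof of Lemma A.2

*Proof.* Given $\chi_i$, unit $i$ is a discarded candidate with probability $(a_i-c_i)/2$. Put $\eta=2e\theta\le v/12$. Call step $i$ *bad* if $b_i<a_i\wedge\eta$, and let $F$ be the number of bad steps. Let $\mu_i$ be the law of the state $\sigma_i$ from Section A.4.

**Step 1: an elementary inequality.** For $0<w\le\theta$, we have $1-w\ge1/2$, so
$$
d(a_i\|w)-d(c_i\|w)=\int_{c_i}^{a_i}\log\frac{x(1-w)}{(1-x)w}\,dx\ge\int_{c_i}^{a_i}\Big(1+\log\frac x\eta\Big)dx .
$$
The interval $(c_i,a_i)$ meets $(0,\eta)$ only at a bad step, and $\int_0^\eta\log(x/\eta)\,dx=-\eta$. Therefore
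$$
d(a_i\|w)-d(c_i\|w)\ge a_i-c_i-\eta\,\mathbb 1\{i\text{ is bad}\}. \tag{3}
$$
This also holds if $w=a_i=0$.

**Step 2: losses are controlled by bad steps.** Let $\nu_i$ be the law of
$$
(\mathbb 1\{\omega_1=+\},\dots,\mathbb 1\{\omega_i=+\},\omega_{i+1},\dots,\omega_t),
$$
and put $D_i=D(\mu_i\|\nu_i)$. Then $D_0=0$.

The laws $\nu_{i-1}$ and $\nu_i$ have the same marginal outside coordinate $i$. Given a value $\chi$ of those coordinates, the probability of $+$ under $\nu_{i-1}$ equals the probability of $1$ under $\nu_i$. Call it $w_i(\chi)$. We have $w_i(\chi)\le\theta$, because under these laws the other coordinates do not involve the coin that makes $i$ a candidate or decoy.

The laws $\mu_{i-1}$ and $\mu_i$ also have the same marginal outside coordinate $i$, and (2) gives $\mathbb P(\kappa_i=1\mid\chi_i)=c_i$. If $D_{i-1}$ is finite, then $a_i=0$ almost surely on $\{w_i(\chi_i)=0\}$. Since $w_i<1$, it follows that $D_i$ is finite too.

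Apply the chain rule to both relative entropies. The marginal terms cancel. Merging the symbols $-$ and $0$ can only decrease the conditional term of $D_{i-1}$, so
$$
D_{i-1}-D_i\ge\mathbb E\big[d(a_i\|w_i(\chi_i))-d(c_i\|w_i(\chi_i))\big].
$$
Use (3), sum over $i$, and recall that $D_0=0\le D_t$. This yields
$$
\sum_i\mathbb E(a_i-c_i)\le\eta\,\mathbb EF. \tag{4}
$$

**Step 3: there are few bad steps.** Put $u=\theta\rho$. Let $\nu_i'$ be the product law whose first $i$ coordinates are Bernoulli$(u)$ and whose other coordinates take the values $+,-,0$ with probabilities
$$
u,\qquad(1-u)v,\qquad(1-u)(1-v).
$$
For $D_i'=D(\mu_i\|\nu_i')$, the chain rule gives
$$
D'_{i-1}-D'_i=\mathbb E\Big[d(a_i\|u)-d(c_i\|u)+(1-a_i)\,d\Big(\frac{b_i}{1-a_i}\Big\|v\Big)\Big],
$$
where the last term is zero if $a_i=1$. By (3), the integrand is nonnegative at a step that is not bad.

The variational formula for relative entropy gives
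$$
d(x\|v)\ge-x\log2-\log(1-v/2)\ge v/2-x .
$$
At a bad step we have $c_i=b_i<\eta$, so the integrand is at least
$$
(a_i-b_i-\eta)+(1-a_i)v/2-b_i\ge v/2-3\eta\ge v/4 .
$$
Summing over $i$ gives
$$
\mathbb EF\le4D_0'/v. \tag{5}
$$

**Step 4: the initial entropy.** A configuration with plus set $A$ and minus set $C'$ has $\mu_0$-probability at most $\mathbb P(C=C')\theta^{|A|}$. Its $\nu_0'$-probability is at least $\mathrm{Ber}_v(C')u^{|A|}(1-u)^t$. The expected number of plus signs is $\theta\mathbb E|S|$, and $-\log(1-u)\le2u$. Hence
$$
D_0'\le D(\mathrm{law}(C)\|\mathrm{Ber}_v)+\theta\,\mathbb E|S|\log(1/\rho)+2\theta\rho t .
$$
By (4) and (5), the expected number of discarded candidates is at most $2\eta D_0'/v=4e\theta D_0'/v$. $\square$

### A.6 Proof of Theorem 3.2

*Proof.* **FDR within a batch.** We follow [5]. Condition on $z$, on $T_g$, and on which non-null units of $T_g$ belong to $Q_g$. List the $h$ null units of $T_g$ by increasing score, breaking ties by name. Their memberships in $Q_g$ are independent fair coins.

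Let $H_j$ count the members of $Q_g$ among the first $j$ nulls. Put $\Xi_j=H_j/(1+j-H_j)$ and $\mathcal F_j=\sigma(H_j,\dots,H_h)$. Given $\mathcal F_j$, we have $H_{j-1}=H_j-1$ with probability $H_j/j$. Direct calculation then gives $\mathbb E[\Xi_{j-1}\mid\mathcal F_j]\le\Xi_j$.

Let $\hat\jmath$ count the nulls in $T_g$ with score at most $\hat\tau_g$. For $j\ge1$, the event $\{\hat\jmath\ge j\}$ says that (1) holds at some threshold at least as large as the $j$th null score. It belongs to $\mathcal F_j$, so $\hat\jmath$ is a stopping time in reverse order. By (1) and optional stopping,
$$
\mathbb E\,\mathrm{FDP}(R_g)\le\alpha\,\mathbb E\,\Xi_{\hat\jmath}\le\alpha\,\mathbb E\,\Xi_h=\alpha(1-2^{-h})\le\alpha .
$$

**FDR after merging.** Given the data and all the sets $R_g$, the expected FDP of the output is
$$
\frac1{Gs}\sum_g(r_g\wedge s)\,\mathrm{FDP}(R_g)\le\frac1G\sum_g\mathrm{FDP}(R_g).
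$$
Thus $\mathrm{FDR}\le\alpha$, whatever the dependence between batches.

**Power.** Let $R^*$ attain $r^*=r^*(\alpha-\varepsilon)$ at threshold $\tau^*$, and let $R_0^*$ be its set of nulls. Define
$$
e_g=\big||R^*\cap S^g|-|R^*|/G\big|,\qquad e_g^0=\big||R_0^*\cap S^g|-|R_0^*|/G\big|.
$$
In the original indexing, the blocks and colors are independent of the data and the observed selection. Given the latter, the indicators of membership in $S^g$, for $g=(I,l)$, have nonpositive covariances and common mean $q=|I|/(NL)$. Here $|q-1/G|\le1/N$ and $q\le2/G$. Therefore $\mathbb Ee_g$ and $\mathbb Ee_g^0$ are at most $1+\sqrt{2k/G}$.

Let $M_g$ be the largest absolute difference, over $\tau$, between the numbers of nulls with score at most $\tau$ in $Q_g$ and in $W_g$. Theorem 3.1(i) and Doob's inequality give
$$
\mathbb EM_g^2\le4\,\mathbb E|T_g|=8\,\mathbb E|Q_g|\le16k/G .
$$
Put $\Delta_g=1+e_g+e_g^0+M_g+|S^g\setminus Q_g|$. The preceding bounds and Theorem 3.1(ii) show that $\sum_g\mathbb E\Delta_g\le\mathcal E$.

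Suppose $r^*\ge1$ and put $s^*=\lceil r^*/G\rceil$. At $\tau^*$, the right side of (1) is at least $\alpha r^*/G-e_g-|S^g\setminus Q_g|$. The left side is at most $1+M_g+e_g^0+(\alpha-\varepsilon)r^*/G$. There are two cases.

- If $\Delta_g\le\varepsilon r^*/G$, then (1) holds at $\tau^*$, so $r_g\ge|R^*\cap Q_g|\ge s^*-\Delta_g$.
- Otherwise $s^*\le1+\Delta_g/\varepsilon\le2\Delta_g/\varepsilon$.

In both cases $(s^*-r_g)_+\le2\Delta_g/\varepsilon$. By the choice of $s$, the conditional expected output size is
$$
\frac{f(s)^2}{Gs}\ge\frac{f(s^*)^2}{Gs^*}\ge2f(s^*)-Gs^*=Gs^*-2\sum_g(s^*-r_g)_+\ge r^*-\frac4\varepsilon\sum_g\Delta_g .
$$
The final lower bound is trivial if $r^*=0$. Taking expectations proves the power inequality.

Finally, (1) shows that $R_g$ contains at most $\alpha r_g+M_g$ nulls. Its random subset contains at most $\alpha(r_g\wedge s)+M_g$ nulls on average. Sum over $g$, multiply by the output probability, and take expectations to obtain the last claim. $\square$

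### A.7 Proof of Corollary 3.3

*Proof.* In (i), both $\Lambda k/L$ and $\sqrt{kG}$ are $O(\Lambda^{1/3}k^{2/3})$. So are $G$ and $N/n$, since $N/n\le\Lambda\le k$.

In (ii), we have $\Lambda=O_{c_0}(1)$, $J=O(N/t)$ and $G=O(Nt^{-2/3})$, which gives the bound on $\mathcal E$. Each block has at most $t$ units and $B\le2^t$. Its initial state law can be computed by enumerating the plus sets for each of the $B$ pairs, at cost $O(t4^t)$. Each step updates a table of at most $3^t$ entries. All colors use the same tables, so the total cost is $O(N4^t)$. $\square$

### A.8 Proof of Theorem 4.1

*Proof.* Condition on $|Q|$ and the unordered data in $Q\cup W$, and suppose both sets are nonempty. If two of these units shared a cell, exchangeability would place one in $Q$ and the other in $W$ with positive probability. The rule forbids this. Thus $Q$ has at most one unit in each cell without labeled data, and
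$$
\mathbb E[|Q|\mathbb 1\{W\ne\emptyset\}]\le M(1-1/M)^n=kM/m .
$$
The first bound follows from $\log(m/k)\le n/(M-1)\le2n/M$. If $n\le m$ and $k\le m/2$, then $\Lambda\le7(m/n)\log(m/k)$. Each pair therefore covers at most $14k/\Lambda$ units in expectation. $\square$

### A.9 Proof of Proposition 4.2

*Proof.* Suppose $Q\cup W=T$ has positive probability. There is then a set $\mathcal O$ of at most $B$ orderings of $z$ such that, with positive probability, these are exactly the orderings evaluated and $Q\cup W=T$.

Change the rule so that it selects nothing on every other ordering of $z$. The same executions remain possible, so $T$ still has positive probability. The fair-coin property forces every nonempty $Q\subseteq T$ to occur with $W=T\setminus Q$. Such an output requires a true ordering in $\mathcal O$ whose test set meets $T$ exactly in $Q$. Different sets $Q$ require different orderings. Hence $B\ge2^{|T|}-1$. $\square$

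### A.10 Proof of Proposition 4.3

*Proof.* Take binary responses and $\mathcal A=\{1\}$. In each case we construct distributions $P_\beta$, with $\beta$ uniform on a finite set, and a rule with two properties.

- Under every $P_\beta$, it selects exactly $s$ units with probability at least $1/2$, and otherwise selects none.
- Given the observed data, the units in a nonempty selection are all null or all non-null, each with probability $1/2$.

Averaging over $\beta$, FDR control gives $\mathbb P(\hat{\mathcal R}\ne\emptyset)\le2\alpha$. Hence $\mathbb E|\hat{\mathcal R}|\le2\alpha s$, whereas $\mathbb Er^*(0)\ge s/4$. Some $\beta$ therefore has a gap of at least $(1/4-2\alpha)s$. Since $s/2\le k\le s$, the claimed inequality follows.

(a) Let $X$ be uniform over $M=\lceil2n/\log n\rceil$ cells, and let $Y=\beta_X$ with $\beta\in\{0,1\}^M$. Put $s=\lfloor m/(2M)\rfloor$. Select the first $s$ test units in the first cell without labeled data, if this is possible, and otherwise select none.

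The number of cells without labeled data has mean $n^{1/2-o(1)}$ and variance at most its mean, so one exists with probability tending to one. Its test count is $\mathrm{Bin}(m,1/M)$, which is at least $s$ with probability tending to one. Its response is an unobserved fair coin. Finally, $k\asymp(m/n)\log n\asymp\Lambda$.

(b) Let $X$ be uniform on $\mathbb F_2^{n+1}$ and let $Y=\langle\beta,X\rangle$, with $\beta\in\mathbb F_2^{n+1}$. The labeled covariates are linearly independent with probability $\prod_{j=2}^{n+1}(1-2^{-j})>0.57$. In that case exactly two vectors $\beta',\beta''$ fit the labeled data, and they are equally likely. Order them lexicographically, so that $\beta''\ne0$.

Select the first $s=\lfloor m/5\rfloor$ test units with $\langle\beta',X\rangle=0$ and $\langle\beta'',X\rangle=1$. Select none if linear independence fails or too few units qualify. Each test unit qualifies with probability at least $1/4$, so selection succeeds with probability at least $1/2$ for large $m$. The selected units are all null under $\beta'$ and all non-null under $\beta''$. $\square$
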